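# The Sample Complexity of Reaction Rates under Adaptively Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for rare events alternate between fitting the committor and sampling an equilibrium distribution biased by the current fit. We construct a loop of this kind with a finite-sample guarantee for the reaction rate. Its bias is the modulus of a thresholded estimate of the reactive current. Given a sampler for biased equilibrium distributions and a guess of the rate within a factor of three, it reaches relative error $O(\delta)$ with $O((R\Lambda/\delta)^2)$ samples. A doubly logarithmic number of coarse runs supplies the guess. Here $\Lambda$ bounds the mass of the current per unit flux, and $R$ is the size of a model class that approximates the forward and backward committor gradients to *additive* error $\delta/(8\Lambda)$. The result covers overdamped Langevin dynamics, underdamped Langevin dynamics with bounded Hessian and soft target sets, and random walks on networks. For both Langevin dynamics, with a regularity condition on the soft sets, we bound $\Lambda$ through the number of metastable states, their local equilibration time and the logarithm of the rate. Neither the dimension nor the lifetimes of the states appear in this bound. On networks, we show that $(R\Lambda/\delta)^2$ is optimal and that biases fixed in advance can need exponentially more samples. We count samples, and do not bound the cost of producing them.

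## 1 Introduction

The purpose of rare event simulation is to compute a rate without waiting for the event. Learning methods pursue this through feedback: an estimate of the committor decides where to sample, and the new samples improve the estimate. This paper asks how many samples such a loop needs when it starts from an uninformed model.

**Setup and dynamics.** We consider a stationary Markov process with Gibbs distribution $\rho$. The basic example is

$$
\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt{2\beta^{-1}}\,\mathrm dW_t,\qquad \rho\propto e^{-\beta U}. \tag{1}
$$

An algorithm may choose a weight $w\ge0$ and draw a point from the distribution proportional to $w\rho$. Umbrella sampling and parallel tempering are designed to perform this operation.

**Committor function.** For disjoint sets $A$ and $B$, the committor $q(x)$ is the probability of reaching $B$ before $A$ from $x$. For (1), the frequency of transitions from $A$ to $B$ is $\nu=\beta^{-1}\int|\nabla q|^2\,\mathrm d\rho$ (E and Vanden-Eijnden, 2006). This rate is typically exponentially small in $\beta$, so we ask for relative accuracy.

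**Challenges and prior work.** Committor-dependent sampling was developed by Rotskoff et al. (2022) and Kang et al. (2024). Du et al. (2026) point out that the optimal way to couple sampling with estimation is an open question. Their method, REACT, draws starting points from the learned reactive density and runs controlled trajectories. They prove that its loss has no spurious critical points in function space when the noise is uniformly elliptic. They leave open degenerate noise and the optimization of kernel models, and they give no sample bound.

Two obstacles stand in the way of such a bound. First, an inaccurate model may direct the sampler away from the true transition channel. Second, long-lived intermediates amplify errors. An intermediate of depth $\Delta$ on the channel can have equilibrium mass of order $\nu e^{\beta\Delta}$. An exponentially small gradient error there can dominate the Dirichlet energy. The intermediate also holds nearly all of the reactive density. Changing the noise level $\kappa$ in the current-preserving dynamics of Du et al. leaves this density unchanged.

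**Our approach.** We sample from the reactive *current*. Its mass per unit flux is a length, whereas the mass of the reactive density per unit flux is a time. To estimate the current stably, we insert a threshold $\gamma$ into Ohm's law, so that small gradients drive almost no current even in a deep well. The threshold biases the rate by a relative amount of order $\gamma\Lambda$. It also creates a margin: whenever the estimated current has too much mass, a sample from it reveals an error of order $\gamma$ on average. An online learner can make only $O(R^2/\gamma^2)$ such errors.

**Contributions.**

- *A global guarantee.* If the model class satisfies Assumption 3, then $O((R\Lambda/\delta)^2)$ biased samples give the rate to relative error $O(\delta)$ from a constant-factor guess (Theorem 4). Bisection supplies the guess (Corollary 5). No initial coverage of the transition region is assumed. The theorem includes kernel models and underdamped dynamics with soft target sets.
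- *Independence of lifetimes.* Under local equilibration, and with regularity conditions in the underdamped case, $\Lambda$ grows at most linearly in the number of metastable states and in $\log(1/\nu)$ (Theorem 7). For every fixed smooth potential on a torus, the sample count is polynomial in $\beta$, $|\log\nu|$ and $1/\delta$ (Corollary 8).
- *Optimality.* On networks, every algorithm needs $\Omega((R\Lambda/\delta)^2)$ queries in the worst case. Feedback can reduce the number of samples exponentially (Theorem 9).

**Outline.** Section 2 sets up the problem. Section 3 gives the algorithm and its guarantee, Section 4 bounds $\Lambda$, and Section 5 gives the lower bounds. Proofs are in Appendix A, and Appendix B discusses related work.

## 2 Reactive currents and committor estimation

### 2.1 The committor and its current

**Setup.** Let $(\mathcal X,\rho)$ be a probability space. Let $M(x)$ be a known bounded matrix field with $M+M^\top\succeq0$. We write

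$$
|v|_M^2=v\cdot Mv,\qquad \langle a,b\rangle=\int a\cdot b\,\mathrm d\rho .
$$

We are given an affine space of *trial functions* $h$. Each has a bounded vector field $\partial h$ that depends affinely on $h$. The committor $q$ and the committor $q^\dagger$ of the time-reversed process have currents

$$
J=M\,\partial q,\qquad J^\dagger=M^\top\partial q^\dagger .
$$

The usual backward committor is $1-q^\dagger$. We use only that these currents are integrable and conserve flux:

$$
\langle J,\partial h\rangle=\langle J^\dagger,\partial h\rangle=\int|\partial q|_M^2\,\mathrm d\rho=\nu>0
\quad\text{for every trial function }h. \tag{2}
$$

**Length of the current.** Define

$$
\Lambda_*=\frac1\nu\max\Big\{\int|J|\,\mathrm d\rho,\ \int|J^\dagger|\,\mathrm d\rho\Big\},
$$

and let $\Lambda\ge\Lambda_*$ be a known bound. For (1), $\Lambda_*$ is the flux-weighted mean length of the streamlines, which are the $\kappa=0$ trajectories of Du et al. (2026). On the line, with $A$ and $B$ intervals, it equals the distance between them for every $U$ and $\beta$.

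### 2.2 Examples

**(O) Overdamped Langevin dynamics.** Take (1) on $\mathbb T^d$ or $\mathbb R^d$, with $U$ smooth and $e^{-\beta U}$ integrable. Let $A$ and $B$ be disjoint compact closures of smooth domains. Trial functions are bounded and Lipschitz, with value $0$ on $A$ and $1$ on $B$. Set $\partial h=\nabla h$, $M=\beta^{-1}I$ and $q^\dagger=q$. The weak committor equation says that $\langle J,\nabla f\rangle=0$ for every $f\in H^1(\rho)$ vanishing on $A\cup B$. This gives (2).

**(U) Underdamped Langevin dynamics.** Let $x=(r,p)$, with $r$ in $\mathbb T^d$ or $\mathbb R^d$, and

$$
\mathrm dr_t=p_t\,\mathrm dt,\qquad
\mathrm dp_t=-(\nabla U(r_t)+\Gamma p_t)\,\mathrm dt+\sqrt{2\Gamma/\beta}\,\mathrm dW_t .
$$

Assume that $U$ is smooth with bounded Hessian, and that $\rho\propto e^{-\beta(U+|p|^2/2)}$ is a probability measure. The generator is

$$
\mathcal Lf=\rho^{-1}\nabla\cdot(\rho M_0\nabla f),\qquad
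M_0=\frac1\beta\begin{pmatrix}0&I\\-I&\Gamma I\end{pmatrix}.
$$

We use soft target sets, as in the mollified committor of Du et al. (2026). They are described by killing rates $\lambda_A(r),\lambda_B(r)\ge0$ that are smooth, bounded, Lipschitz and not identically zero. The committor is the probability of being killed by $\lambda_B$ first, and

$$
\mathcal Lq=\lambda_Aq-\lambda_B(1-q),\qquad
\nu=\int\lambda_Aq\,\mathrm d\rho=\int\lambda_B(1-q)\,\mathrm d\rho. \tag{3}
$$

All bounded Lipschitz functions are trial functions. Set

$$
\partial h=(\nabla h,\ h,\ 1-h),\qquad M=\operatorname{diag}(M_0,\lambda_A,\lambda_B),\qquad q^\dagger(r,p)=q(r,-p).
$$

Lemma 10 verifies (2).

**(N) Networks.** Consider the random walk on a finite connected graph with conductances $c_e$. Let $\mathcal X$ be the set of edges, each with a fixed orientation, and let $\rho(e)\propto c_e$. Trial functions are functions on the vertices with value $0$ on $A$ and $1$ on $B$. Let $\partial h(e)$ be the increment along $e$, $M=1/2$ and $q^\dagger=q$. Kirchhoff's law gives (2), where $\nu$ is the rate per step. Here $\Lambda_*$ is the $\ell^1$ norm of the unit electrical current.

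### 2.3 Model classes

**Definition 1 (Size of a class).** A class $\mathcal F$ of trial functions has *size $R$* if $|\partial f|\le R$ for all $f\in\mathcal F$ and the following holds for every $n$. There is a rule that chooses a trial function $h_k$ with $|\partial h_k|\le R$ from the data $(x_i,a_i)_{i<k}$, such that

$$
\sum_{k=1}^n a_k\cdot(\partial h_k-2\partial f+\partial f')(x_k)\le R\sqrt n \tag{4}
$$

for all $f,f'\in\mathcal F$, all points $x_k$ and all vectors $|a_k|\le1$.

For $f'=f$, this is the usual regret bound for linear losses. There are two standard examples.

- *Kernel models.* Let $h_\theta=h_0+\langle\theta,\psi\rangle_{\mathcal H}$ be trial functions indexed by a Hilbert space, with $\partial h_\theta=\partial h_0+\Psi\theta$. Suppose $\|\Psi(x)\|\le1$ and $|\partial h_0|\le R_0$. Start from $\theta_1=0$, and let $\theta_{k+1}$ be the projection of $\theta_k-3R_0n^{-1/2}\Psi(x_k)^\top a_k$ onto the ball of radius $3R_0$. The regret on that ball is at most $3R_0\sqrt n$ (Zinkevich, 2003). Hence $\{h_\theta:\|\theta\|\le R_0\}$ has size $4R_0$.
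- *Finite classes.* Suppose $|\mathcal F|\ge2$ and $|\partial f|\le R_0$ on $\mathcal F$. Exponential weights over the functions $2f-f'$ gives size $6R_0\sqrt{\log|\mathcal F|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This covers nets of neural network classes, although the rule need not be computationally efficient.

By (2), $\nu=\langle J,\partial f\rangle\le R\Lambda\nu$. Thus $R\Lambda\ge1$.

## 3 Committor estimation via the thresholded current

### 3.1 Ohm's law with a threshold

Fix an accuracy $\delta$ and a guess $\nu_0>0$ for the rate. Put

$$
\gamma=\frac\delta\Lambda,\qquad \varepsilon=\Lambda\nu_0,\qquad
\ell=\log\Big(1+\frac{R\|M\|_\infty}{\varepsilon}\Big),
$$

$$
\varphi(z)=\frac\gamma2\Big(\frac z{z+\varepsilon}+\frac{\log(1+z/\varepsilon)}\ell\Big).
$$

For a gradient $g$, we replace the relation $j=Mg$ by

$$
j=Mv,\qquad g=v+\varphi(|j|)\frac j{|j|}, \tag{5}
$$

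where the last term is zero at $j=0$. The first summand of $\varphi$ creates the threshold. The second keeps the bias potential regular.

**Lemma 2.** *For each $x$ and each $|g|\le R$, equation (5) has a unique solution. It satisfies*

$$
|j|\le R\|M(x)\|,\qquad |g-v|\le\gamma,\qquad j\cdot(g-v)\ge\frac\gamma2(|j|-\varepsilon). \tag{6}
$$

*Moreover, $\log(|j|+\varepsilon)$ is $(2\ell/\gamma)$-Lipschitz in $g$.*

Solving (5) amounts to finding a scalar root.

### 3.2 The algorithm

> **Algorithm 1.** Input: a class of size $R$ with its rule, and $\Lambda,\delta,\nu_0,n$.
>
> For $k=1,\dots,n$:
> 1. Obtain $h_k$ from the rule. Define the fields $v_k,j_k$ by (5) with $g_k=\partial h_k$.
> 2. Set $w_k=|j_k|+\varepsilon$, and draw $x_k$ from the distribution proportional to $w_k\rho$.
> 3. Pass $x_k$ and $a_k=j_k(x_k)/w_k(x_k)$ to the rule.
>
> Return
> $$\hat\nu=\frac{\sum_k a_k\cdot g_k(x_k)}{\sum_k 1/w_k(x_k)}$$
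> and the iterates, with weights $\omega_k\propto1/w_k(x_k)$ summing to one.

The algorithm needs no normalizing constants and simulates no transitions.

### 3.3 The guarantee

**Assumption 3 (Approximation).** At least one of the following holds.

(a) There are $f,f^\dagger\in\mathcal F$ such that both $e=\partial f-\partial q$ and $e=\partial f^\dagger-\partial q^\dagger$ satisfy
$$R\int\|M\|\,(|e|-\gamma/8)_+\,\mathrm d\rho\le\delta\nu.$$

(b) $M$ is symmetric, and there are $f\in\mathcal F$ and a field $\bar v$ with $|\partial f-\bar v|\le\gamma/8$ and $\int|\bar v|_M^2\,\mathrm d\rho\le(1+\delta)\nu$.

Condition (a) holds if the gradients are approximated uniformly to additive error $\delta/(8\Lambda)$. Every member of such a class may still have Dirichlet energy exponentially larger than $\nu$. In the symmetric case, (b) holds whenever the Dirichlet principle restricted to $\mathcal F$ is accurate to a factor $1+\delta$.

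Write $E_k=\int|v_k-\partial q|_M^2\,\mathrm d\rho$.

**Theorem 4 (Global sample bound).** *Assume (2) and $\Lambda\ge\Lambda_*$. Let $0<\delta\le1/50$, and let $\mathcal F$ have size $R$ and satisfy Assumption 3. For $\alpha\in(0,1)$, run Algorithm 1 with*

$$
n\ge2^{13}\Big(\frac{R\Lambda}\delta\Big)^2\log\frac8\alpha .
$$

*Given the past, the law of each sample may differ from its target by up to $\delta/(128R\Lambda)$ in total variation. With probability at least $1-\alpha$:*

*(i) If $\nu/3\le\nu_0\le3\nu$, then*
$$|\hat\nu-\nu|\le50\,\delta\nu,\qquad \sum_k\omega_k\min\{1,E_k/\nu\}\le20\,\delta.$$

*(ii) If $\nu\ge2\nu_0$, then $\hat\nu>\nu_0$. If $\nu\le\nu_0/2$, then $\hat\nu<\nu_0$.*

*In setting (O), every iterate also satisfies*

$$
\frac1\nu\int|h_k-q|\,|\nabla q|_M^2\,\mathrm d\rho\le\frac12\Big(\delta+\sqrt{E_k/\nu}\Big). \tag{7}
$$

The probability measure $\nu^{-1}|\nabla q|_M^2\rho$ in (7) is the transition state ensemble of Kang et al. (2024). In setting (U), $E_k$ controls the error in $\nabla_pq$, which is the part of the gradient that enters the optimal control.

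**Corollary 5 (Removing the guess).** *Under the same assumptions, suppose only that $\nu\in[\nu_-,\nu_+]$ is known. Let $b=\lceil\log_2(2+\log_2(\nu_+/\nu_-))\rceil$. The conclusions of (i) can be obtained with probability at least $1-\alpha$ from*

$$
O\Big((R\Lambda)^2\big[\delta^{-2}\log(2/\alpha)+b\log(2b/\alpha)\big]\Big)
$$

*samples. The implied constant is absolute.*

## 4 Bounding the length of the current

Theorem 4 would be of little use if $\Lambda$ concealed a waiting time. The following condition on the unkilled dynamics rules this out.

**Assumption 6 (Local equilibration).** There are a time $T>0$ and a measure $\pi$ of total mass $m$ such that

$$
\mathbb P_x(X_T\in\Omega)\le\pi(\Omega)+\tfrac14
$$

for all Borel sets $\Omega$ and all $x$ outside a fixed set of $\rho$-measure at most $\nu T$.

Suppose, for example, that the law of $X_T$ from each such $x$ is within $1/4$ in total variation of a mixture of $m$ local equilibria $\pi_1,\dots,\pi_m$. Then $\pi=\sum_i\pi_i$ works. The assumption places no restriction on the time needed to leave a state.

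**Theorem 7 (Length bound).** *Under Assumption 6, let $N=1+6m\log_2^+\frac1{\nu T}$.*

*(i) In setting (O), $\Lambda_*\le8N\sqrt{T/\beta}$.*

*(ii) In setting (U), suppose that $\|\nabla^2U\|\le K$, $|\nabla\lambda_A|\le K(\lambda_A+\nu)$ and $|\nabla\lambda_B|\le K(\lambda_B+\nu)$. Then*

$$
\Lambda_*\le(32+16\Gamma+4K)\,N\sqrt{\frac T{\beta\Gamma}}+2+\frac{3K}{2\beta}.
$$

In setting (O), Theorem 4 therefore needs $O(R^2N^2T/(\beta\delta^2))$ samples at fixed confidence. The dimension enters only through $R$, $m$, $T$ and $\log\nu$.

In fixed dimension, both assumptions can be verified for every smooth landscape.

**Corollary 8 (Arbitrary smooth landscapes).** *Fix a smooth potential on $\mathbb T^d$. In setting (O), fix $A$ and $B$. In setting (U), fix $\Gamma$ and killing rates that each satisfy $|\nabla\lambda|\le C_0\lambda(1+\log^2\lambda)$, as standard bump functions do. There is a constant $C$ with the following property. For all $\beta\ge1$ and $0<\delta\le1/50$, a ball in a Sobolev space satisfies Assumption 3(a), for some $\Lambda\ge\Lambda_*$ with*

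$$
R\Lambda\le C\big(\beta+|\log\nu|+\log(1/\delta)\big)^C .
$$

No condition is imposed on the critical points or on the depths of the wells.

## 5 Lower bounds

In setting (N), a *query* is either a sample from $w\rho$ for a chosen weight $w$, or the value of a chosen conductance. A step of the walk is a query whose weight is supported on the edges at one vertex. The model therefore includes simulation with resets and with controls that reweight the transition probabilities.

**Theorem 9 (Optimality and necessity of feedback).** *In each part there are a known graph, a kernel class of radius $R_0$ and a family of conductances. The class contains the committor of every member, and a number $\nu_0$ within a factor of three of every member's rate is known.*

*(i) For every $R_0\ge2$ and $0<\eta\le1/10$, there is such a family with $\Lambda_*\le3$ on which relative error $\eta$ with probability $3/4$ requires at least $R_0^2/(80\eta^2)$ queries.*

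*(ii) For every $k\ge1$, there is such a family with $R_0=\sqrt{k+2}$ and $\Lambda_*\le k+2$ with the following property. An algorithm that uses only samples, with weights chosen in advance, needs at least $2^{k-1}$ of them for relative error $1/4$ with probability $3/4$. Algorithm 1 needs $O(k^3)$.*

By (i), Theorem 4 is optimal up to a constant as a function of $R\Lambda$ and $\delta$.

## 6 Conclusion

Given a model class satisfying Assumption 3, a reaction rate can be computed from a number of biased equilibrium samples governed by the size of the class and the length of the current. Under local equilibration, long-lived intermediates do not make this number exponential. The same argument handles degenerate noise with soft target sets.

Several questions remain. The biased distributions can be multimodal, and we do not bound the time a Markov chain needs to sample them. Our lower bounds are for networks. We do not treat hard target sets in the underdamped case, or driven systems whose matrix $M$ is unknown. Finally, the results concern Algorithm 1, and make no claim about the convergence of the Value Matching loss of Du et al. (2026).

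## Appendix A. Proofs

### A.1 Preliminaries

**Proof of Lemma 2.** The function $\varphi(z)/z$ extends to a bounded, positive, continuous function on $[0,\infty)$. For $c\ge0$, the matrix $I+cM$ is invertible, so we may put $v_c=(I+cM)^{-1}g$. By the intermediate value theorem, some $c$ satisfies $c=\varphi(|Mv_c|)/|Mv_c|$. This solves (5).

Since $g=v+cMv$ and $v\cdot Mv\ge0$, we have $|v|\le|g|$. Hence $|j|\le R\|M\|$ and $|g-v|=\varphi(|j|)\le\gamma$. The last inequality in (6) follows from $z^2/(z+\varepsilon)\ge z-\varepsilon$.

The map $j\mapsto\varphi(|j|)j/|j|$ has a symmetric Jacobian with eigenvalues $\varphi'(|j|)$ and $\varphi(|j|)/|j|$. By concavity, both are at least $\gamma/(2\ell(|j|+\varepsilon))$. Two solutions of (5) also satisfy $(j-j')\cdot(v-v')\ge0$. Therefore

$$
(j-j')\cdot(g-g')\ge\frac{\gamma\,|j-j'|^2}{2\ell\,(\max\{|j|,|j'|\}+\varepsilon)} .
$$

This gives uniqueness and, on letting $g'\to g$, the Lipschitz bound. Uniqueness and boundedness also make the solution continuous in $(M,g)$, so the fields in Algorithm 1 are measurable. ∎

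**Lemma 10.** *In setting (U), $q$ is smooth and Lipschitz, (2) holds, and $\int|J|\,\mathrm d\rho=\int|J^\dagger|\,\mathrm d\rho$. If positions lie in $\mathbb T^d$, $\beta\ge1$ and the other data are fixed, then*

$$
\|\nabla^sq\|_\infty\le C_s\beta^{s/2},\qquad
\|\mathbb P_x(X_1\in\cdot)-\mathbb P_{x'}(X_1\in\cdot)\|_{\rm TV}\le C\sqrt\beta\,|x-x'| .
$$

*The second bound also holds in setting (O) on $\mathbb T^d$.*

**Proof.** Let $\lambda=\lambda_A+\lambda_B$. The Markov property gives $q(x)=\mathbb E_xG(X)$, where

$$
G(X)=e^{-\int_0^1\lambda}q(X_1)+\int_0^1\lambda_B(r_t)e^{-\int_0^t\lambda}\,\mathrm dt\in[0,1].
$$

We use the coupling of Guillin and Wang (2012). For a displacement $e$, let $y$ be the cubic path with $(y,y')(0)=e$ and $(y,y')(1)=0$. The path $X^e=(r+y,p+y')$ starts at $x+e$ and ends at $X_1$. It solves the Langevin equation with $\mathrm dW$ replaced by $\mathrm dW+u^e\mathrm dt$, where

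$$
u^e=\sqrt{\beta/(2\Gamma)}\,\big(y''+\Gamma y'+\nabla U(r+y)-\nabla U(r)\big),\qquad |u^e|\le C\sqrt\beta\,|e| .
$$

By Girsanov's theorem,

$$
q(x+e)=\mathbb E_x\big[G(X^e)\,\mathcal E^e\big],\qquad
\mathcal E^e=\exp\Big(-\int_0^1u^e\cdot\mathrm dW-\frac12\int_0^1|u^e|^2\mathrm dt\Big). \tag{8}
$$

Pinsker's inequality gives $\mathbb E|\mathcal E^e-1|\le C\sqrt\beta|e|$, which proves the total variation bound. In setting (O), the same argument applies with the shift $(1-t)e$.

Since $X^e_1=X_1$, the variable $G(X^e)$ depends on $e$ only through the killing rates. Thus $|G(X^e)-G(X)|\le C|e|$, and $q$ is Lipschitz. It solves (3) in distributions, so it is smooth by Hörmander's theorem.

On the torus, all derivatives of $U,\lambda_A,\lambda_B$ are bounded, and we may differentiate (8) under the expectation. At $e=0$, the $i$-th derivative of $\log\mathcal E^e$ is $O(\beta^{i/2})$ in every finite moment norm, by the Burkholder–Davis–Gundy inequality. The derivatives of $G(X^e)$ are bounded. This proves the bound on $\nabla^sq$.

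For a trial function $h$, integrate by parts with a cutoff. The cutoff can be removed because $h$, $\nabla h$ and $\nabla q$ are bounded. We obtain

$$
\langle J,\partial h\rangle=\int\big[-h\mathcal Lq+\lambda_Aqh+\lambda_B(1-q)(1-h)\big]\mathrm d\rho=\int\lambda_B(1-q)\,\mathrm d\rho .
$$

Taking $h=1$ shows that the two expressions for $\nu$ in (3) agree. Taking $h=q$ gives the energy identity in (2). Momentum reversal exchanges $M_0$ with $M_0^\top$ and preserves $\rho$, which gives the statements about $J^\dagger$. ∎

### A.2 Proof of Theorem 4

Let $Z_k=\int w_k\,\mathrm d\rho$. We drop the index $k$ in Steps 1 and 2. We use $\gamma\varepsilon=\delta\nu_0$ and $\gamma\Lambda_*\le\delta$ throughout.

**Step 1: The margin inequality.** We claim that every iterate satisfies

$$
\langle j,g-\partial f\rangle\ge\tfrac12E+\tfrac38\gamma Z-2\delta(\nu+\nu_0). \tag{9}
$$

By (6),

$$
\langle j,g-v\rangle\ge\tfrac12\gamma Z-\delta\nu_0,\qquad
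|\langle J,g-v\rangle|\le\delta\nu,\qquad |\langle J^\dagger,g-v\rangle|\le\delta\nu. \tag{10}
$$

Suppose Assumption 3(a) holds. For either error field $e$, the bound $|j|\le R\|M\|$ gives

$$
\int|j|\,|e|\,\mathrm d\rho\le\tfrac18\gamma Z+\delta\nu. \tag{11}
$$

By (2), $\langle J,g-\partial q\rangle=0$. Since $j-J=M(v-\partial q)$,

$$
\langle j,g-\partial q\rangle=\langle j-J,g-\partial q\rangle=E+\langle j-J,g-v\rangle\ge E+\tfrac12\gamma Z-\delta\nu_0-\delta\nu .
$$

Together with (11), this proves (9).

Suppose Assumption 3(b) holds, and let $V=\int|v|_M^2\,\mathrm d\rho$. Symmetry gives $V=E+2\langle J,v\rangle-\nu$. By (2) and (10),

$$
|V-E-\nu|\le2\delta\nu. \tag{12}
$$

Also $\langle Mv,\bar v\rangle\le\frac12V+\frac12(1+\delta)\nu$. Hence

$$
\begin{aligned}
\langle j,g-\partial f\rangle&=\langle Mv,v-\bar v\rangle+\langle j,g-v\rangle-\langle j,\partial f-\bar v\rangle\\
&\ge\tfrac12E-\tfrac32\delta\nu+\tfrac38\gamma Z-\delta\nu_0,
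\end{aligned}
$$

which again implies (9).

**Step 2: Identifying the flux.** In case (a), we have $\langle j,\partial q^\dagger\rangle=\langle v,J^\dagger\rangle=\nu-\langle g-v,J^\dagger\rangle$. With (10) and (11), this gives

$$
|\langle j,\partial f^\dagger\rangle-\nu|\le\tfrac18\gamma Z+2\delta\nu. \tag{13}
$$

In case (b), we have $\langle j,g\rangle=V+\langle j,g-v\rangle$. With (6) and (12), this gives

$$
|\langle j,g\rangle-\nu|\le E+\gamma Z+2\delta\nu. \tag{14}
$$

**Step 3: Concentration.** Define

$$
S=\frac1n\sum_ka_k\cdot g_k(x_k),\qquad S_f=\frac1n\sum_ka_k\cdot\partial f(x_k),
$$

$$
Q=\frac1n\sum_k\frac{\nu_0}{w_k(x_k)},\qquad Q'=\frac1n\sum_k\frac{\nu_0\min\{1,E_k/\nu\}}{w_k(x_k)} .
$$

In case (a), define $S_\dagger$ like $S_f$, with $f^\dagger$ in place of $f$.

Under exact sampling, the conditional mean of $1/w_k(x_k)$ is $1/Z_k$. For a field $F$ determined by the past, the conditional mean of $a_k\cdot F(x_k)$ is $\langle j_k,F\rangle/Z_k$.

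Consider four averages: $S-S_f$, $Q$, $Q'$, and either $S_\dagger$ in case (a) or $S$ in case (b). Their summands lie in $[-2R,2R]$, because $\nu_0/w_k\le1/\Lambda\le R$. Inexact sampling therefore shifts each conditional mean by at most $\gamma/32$. By the Azuma–Hoeffding inequality, each average deviates from its average conditional mean by more than $\gamma/32$ with probability at most

$$
2\exp\big(-n\gamma^2/(2^{13}R^2)\big)\le\alpha/4 .
$$

We work from now on on the event that all four are within $\gamma/16$ of the averages of their exact conditional means. Note also that $R/\sqrt n\le\gamma/16$.

**Step 4: The sampling weight cannot remain too large.** Put

$$
H=\frac1n\sum_k\frac1{Z_k},\qquad \bar E=\frac1n\sum_k\frac{E_k}{Z_k},\qquad u=(\nu+\nu_0)H .
$$

Divide (9) by $Z_k$ and average. Step 3 gives

$$
S-S_f\ge\tfrac12\bar E+\tfrac5{16}\gamma-2\delta u. \tag{15}
$$

The regret bound (4) with $f'=f$ gives $S-S_f\le\gamma/16$. Therefore

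$$
2\bar E+\gamma\le8\delta u. \tag{16}
$$

This inequality converts additive errors of order $\gamma$ into relative errors of order $\delta$.

**Step 5: The numerator and denominator.** In case (a), (13) gives $|S_\dagger-\nu H|\le\frac3{16}\gamma+2\delta u$. By (4),

$$
S-S_\dagger\le\gamma/16,\qquad S-2S_f+S_\dagger\le\gamma/16 .
$$

The first inequality and (16) yield $S-\nu H\le4\delta u$. The second and (15) yield

$$
S-S_\dagger=2(S-S_f)-(S-2S_f+S_\dagger)\ge\tfrac9{16}\gamma-4\delta u,
$$

and so $S-\nu H\ge-6\delta u$.

In case (b), (14) and (16) give $|S-\nu H|\le\bar E+\gamma+2\delta u+\gamma/16\le11\delta u$. In both cases, then,

$$
|S-\nu H|\le11\delta u,\qquad |Q-\nu_0H|\le\gamma/16\le\tfrac12\delta u. \tag{17}
$$

**Step 6: Conclusion.** We have $\hat\nu=\nu_0S/Q$ with $Q>0$. If $\nu/3\le\nu_0\le3\nu$, then $u\le4\nu H$ and $u\le4\nu_0H$. By (17),

$$
|\hat\nu/\nu-1|\le\frac{46\delta}{1-2\delta}\le50\delta .
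$$

By Step 3 and (16), $Q'\le\nu_0\bar E/\nu+\gamma/16\le18\delta\nu_0H$. Hence $Q'/Q\le20\delta$. This proves (i).

For any $\nu_0$, (17) shows that $(S-Q)/H$ differs from $\nu-\nu_0$ by at most $11.5\,\delta(\nu+\nu_0)<\frac13(\nu+\nu_0)$. In either case of (ii), $|\nu-\nu_0|\ge\frac13(\nu+\nu_0)$. Thus $S-Q$ has the sign of $\nu-\nu_0$, which proves (ii).

For (7), test the weak committor equation with $(q-\frac12)|h_k-q|$. This gives

$$
\int|h_k-q|\,|\nabla q|_M^2\,\mathrm d\rho\le\frac12\int|J\cdot(g_k-\nabla q)|\,\mathrm d\rho\le\frac12\big(\delta\nu+\sqrt{\nu E_k}\big).
$$

In the last step we wrote $g_k-\nabla q=(g_k-v_k)+(v_k-\nabla q)$ and used (6) and Cauchy–Schwarz. ∎

**Proof of Corollary 5.** Assumption 3 at accuracy $\delta$ implies it at accuracy $1/50$. Maintain an interval $[s,t]$ containing $\log_2\nu$, with midpoint $c$. Run Algorithm 1 with $\nu_0=2^c$, accuracy $1/50$ and failure probability $\alpha/(2b)$. Replace the interval by $[c-1,t]$ if $\hat\nu>\nu_0$, and by $[s,c+1]$ otherwise.

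By Theorem 4(ii), the new interval contains $\log_2\nu$. Each step halves the quantity $t-s-2$, so after $b$ steps the length is at most $3$. The midpoint then gives a guess within a factor $2^{3/2}<3$. A final run at accuracy $\delta$ and failure probability $\alpha/2$ completes the proof. ∎

### A.3 Proof of Theorem 7

Let $|\nabla q|_D^2$ denote $\beta^{-1}|\nabla q|^2$ in (O) and $\Gamma\beta^{-1}|\nabla_pq|^2$ in (U). For an interval $I$, write $\mu(I)=\rho(q\in I)$. Let $3I$ be the union of $I$ and its two adjacent translates.

**Step 1: Energy between two levels.** For every interval $I\subset[0,1]$,

$$
\int_{\{q\in I\}}|\nabla q|_D^2\,\mathrm d\rho\le\nu|I|. \tag{18}
$$

To see this, let $\chi$ increase linearly from $0$ to $1$ across $I$ and be constant on either side. Then $\langle J,\partial\chi(q)\rangle=\nu$, by the weak equation in (O) and by (2) in (U). The gradient term in this identity is $|I|^{-1}$ times the left side of (18). The killing terms in (U) are nonnegative.

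**Step 2: The committor rarely moves.** For the stationary unkilled process,

$$
\mathbb P\big(q(X_0)\in I,\ q(X_T)\notin3I\big)\le8\nu T/|I|. \tag{19}
$$

In (O), let $F=\min\{1,\operatorname{dist}(q,I)/|I|\}$. Reversibility, the spectral theorem and (18) give

$$
\mathbb E\,(F(X_T)-F(X_0))^2\le\frac{2T}\beta\int|\nabla F|^2\mathrm d\rho\le\frac{4\nu T}{|I|}.
$$

In (U), choose a smooth convex $\zeta\ge0$ that vanishes on $I$, is at least $1$ outside $3I$, and satisfies $|\zeta'|\le2/|I|$. Then

$$
\mathcal L\zeta(q)=\zeta''(q)|\nabla q|_D^2+\zeta'(q)\big(\lambda_Aq-\lambda_B(1-q)\big).
$$

By (18) and (3), each term has $L^1(\rho)$ norm at most $4\nu/|I|$. Itô's formula and stationarity give $\mathbb E[\mathbf 1_{\{q(X_0)\in I\}}\zeta(q(X_T))]\le8\nu T/|I|$. This proves (19).

**Step 3: Few intervals are heavy.** Call a half-open dyadic interval $I\subset[0,1)$ *heavy* if $\mu(I)|I|>64\nu T$. For such an interval, (19) and Assumption 6 give

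$$
\tfrac78\mu(I)\le\mathbb P\big(q(X_0)\in I,\ q(X_T)\in3I\big)\le\nu T+\mu(I)\big(\pi(q\in3I)+\tfrac14\big).
$$

Since $\nu T\le\mu(I)/64$, it follows that $\pi(q\in3I)>1/2$. Within one dyadic generation, each point lies in at most three intervals $3I$. A generation therefore contains at most $6m$ heavy intervals. Heavy intervals have length greater than $64\nu T$, so they occur in at most $\log_2^+\frac1{\nu T}$ generations.

Starting from $[0,1)$, bisect every heavy interval. The result is a partition into at most $N$ intervals, none of them heavy. On each, Cauchy–Schwarz and (18) give

$$
\int_{\{q\in I\}}|\nabla q|_D\,\mathrm d\rho\le\sqrt{\mu(I)\,\nu|I|}\le8\nu\sqrt T .
$$

The gradient vanishes almost everywhere on $\{q=1\}$. Hence

$$
\int|\nabla q|_D\,\mathrm d\rho\le8N\nu\sqrt T. \tag{20}
$$

In (O) we have $|J|=\beta^{-1/2}|\nabla q|_D$, which proves (i).

**Step 4: From momentum gradients to position gradients.** In (U), let $\lambda=\lambda_A+\lambda_B$ and $b=q\nabla\lambda_A-(1-q)\nabla\lambda_B$. By hypothesis and (3), $\int|b|\,\mathrm d\rho\le3K\nu$. Differentiating (3) gives

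$$
(\mathcal L-\lambda)\nabla_rq=\nabla^2U\,\nabla_pq+b,\qquad
(\mathcal L-\lambda)\nabla_pq=-\nabla_rq+\Gamma\nabla_pq .
$$

Let $y(t)=1-3t^2+2t^3$ and $F(t,\cdot)=y\nabla_rq+y'\nabla_pq$. Then $F(0,\cdot)=\nabla_rq$, $F(1,\cdot)=0$, and

$$
\Big(\frac{\partial}{\partial t}+\mathcal L-\lambda\Big)F=(y''+\Gamma y'+y\nabla^2U)\nabla_pq+y\,b .
$$

Both $F$ and the right side are bounded, by Lemma 10. Apply the Feynman–Kac formula on $[0,1]$, take absolute values and integrate against the stationary law $\rho$. The integrals of $|y''|$, $|y'|$ and $|y|$ are $3$, $1$ and $1/2$, so

$$
\int|\nabla_rq|\,\mathrm d\rho\le\Big(3+\Gamma+\frac K2\Big)\int|\nabla_pq|\,\mathrm d\rho+\frac32K\nu .
$$

By (20), $\int|\nabla_pq|\,\mathrm d\rho\le8N\nu\sqrt{\beta T/\Gamma}$. Finally,

$$
|J|\le\beta^{-1}\big((1+\Gamma)|\nabla_pq|+|\nabla_rq|\big)+\lambda_Aq+\lambda_B(1-q).
$$

Integrating this inequality and using Lemma 10 for $J^\dagger$ proves (ii). ∎

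### A.4 Proof of Corollary 8

Let $\vartheta=\beta+|\log\nu|+\log(1/\delta)$, and fix an integer $s>d+1$. In both settings $H^s$ embeds in the bounded $C^1$ functions. After rescaling its norm by a constant, it therefore defines a kernel model with $\|\Psi\|\le1$.

**Setting (O).** On $\Omega=\mathbb T^d\setminus(A\cup B)$ we have $\Delta q=\beta\nabla U\cdot\nabla q$ and $0\le q\le1$. Elliptic regularity gives $\|q\|_{H^s}\le C(\beta\|q\|_{H^{s-1}}+1)$. Interpolation with $L^2$ then gives $\|q\|_{H^s}\le C\beta^s$. Take a fixed smooth trial function $h_0$ and the Hilbert space $H^s(\Omega)\cap H_0^1(\Omega)$, extended by zero. The ball of radius $C\beta^s$ contains $q-h_0$, so Assumption 3(a) holds with zero error.

Let $\pi$ be the sum of the laws of $X_1$ started from the points of a net of mesh $c\beta^{-1/2}$. By Lemma 10, Assumption 6 holds with $T=1$ and $m\le C\beta^{d/2}$. Theorem 7(i) gives the required bound on $\Lambda$.

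**Setting (U).** Let $P=C_1\sqrt\vartheta$. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ on the unit ball. Take $h_0=0$, $f=\chi(p/P)q$ and $f^\dagger=\chi(p/P)q^\dagger$. By Lemma 10, both functions lie in a ball of $H^s(\mathbb T^d\times\mathbb R^d)$ of size $R\le C\beta^{s/2}P^{d/2}$.

The two error fields vanish for $|p|\le P$ and are bounded by $C\sqrt\beta$. Also $\rho(|p|>P)\le Ce^{-P^2/4}$. For $C_1$ large, Assumption 3(a) therefore holds, and $\rho(|p|>P)\le\nu$.

A net in $\{|p|\le P\}$ now gives Assumption 6 with $T=1$ and $m\le C\beta^dP^d$. The function $z(1+\log^2z)$ is increasing. Treating $\lambda\le\nu$ and $\lambda>\nu$ separately, we see that the hypotheses of Theorem 7(ii) hold with $K\le C\vartheta^2$. Both $R$ and $\Lambda$ are thus polynomial in $\vartheta$. ∎

### A.5 Proof of Theorem 9

In both parts, $A=\{a\}$ and $B=\{b\}$. Let $h_0$ equal $0$ at $a$ and $1$ elsewhere. The Hilbert space consists of the functions $\theta$ vanishing at $a$ and $b$, with $\|\theta\|^2=\sum_e\partial\theta(e)^2$. Then $h_\theta=h_0+\theta$ is a kernel model with $\|\Psi\|\le1$ and $|\partial h_0|\le1$.

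The rate equals the effective conductance between $a$ and $b$ divided by $2\sum_ec_e$. We call an edge *strong* if its conductance is $G$ and *weak* if it is $1/G$. The constant $G$ is chosen sufficiently large after the graph is fixed.

**Part (i), Step 1: The family.** Put $t=4\eta$ and $L=\lfloor R_0^2/t^2\rfloor-2$. Then $L\ge1/\eta$ and $L\ge R_0^2/(20\eta^2)$. Join $a$ to a vertex $o$ with conductance $1$, and $o$ to $b$ with conductance $1/t$. Add $L$ internally disjoint paths of two edges from $o$ to $b$, which we call *pairs*.

In a null instance, each pair has one strong and one weak edge, in an independent uniformly random order. The corresponding alternative is obtained by making both edges of a uniformly chosen pair $i_*$ strong.

Every simple path from $a$ to $b$ has at most three edges, so $\Lambda_*\le3$. The resistance between $o$ and $b$ is at most $t$, so $1-q(o)\le t$. The committor is monotone along each pair. Each pair, and each of the two other edges, therefore contributes at most $t^2$ to $\|q-h_0\|^2$. Hence $\|q-h_0\|^2\le(L+2)t^2\le R_0^2$.

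As $G\to\infty$, the ratio of the alternative rate to the null rate tends to

$$
\frac{(1+t)L}{L+1}\ge\frac{1+4\eta}{1+\eta}>\frac{1+\eta}{1-\eta}.
$$

The limit is also at most $1.4$. For large $G$, a common $\nu_0$ exists, and an estimate with relative error $\eta$ distinguishes the two cases.

**Step 2: Simulating queries.** To *open* a pair is to reveal both of its conductances. A conductance query opens at most one pair.

We simulate a sample with weight $w$ as follows. Let $\bar c_e=c_e$ for known edges, and $\bar c_e=G$ for edges of unopened pairs. Propose $e$ with probability proportional to $w(e)\bar c_e$, and open its pair if necessary. Accept with probability $c_e/\bar c_e$. After a rejection, update $\bar c$ and repeat.

Each rejection opens a new pair, so the procedure terminates. At each attempt, the probability of accepting $e$ is proportional to $w(e)c_e$, so the output has the required law. Under the null distribution, a proposed edge in an unopened pair is strong with probability $1/2$, and it is then accepted. Thus $n$ queries open at most $2n$ pairs in expectation.

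**Step 3: Coupling.** Run the algorithm and the simulation on the null instance and on its alternative, with the same randomness. The runs agree unless the null run opens $i_*$. This has probability at most $2n/L$. If each run succeeds with probability $3/4$, their outputs differ with probability at least $1/2$. Hence $n\ge L/4\ge R_0^2/(80\eta^2)$.

**Part (ii).** Take a complete binary tree of depth $k$ rooted at $a$, and join each leaf to $b$ with conductance $1$. At each internal vertex, make one uniformly chosen child edge strong and the other weak. The strong path from the root ends at a uniformly distributed leaf. Let $e_*$ be the edge from that leaf to $b$. The alternative changes $c_{e_*}$ to $2$.

The strong edges partition the vertices of the tree into downward paths ending at leaves. As $G\to\infty$, the committor tends to $0$ on the root's path and to $1$ on all other paths. Hence $\|q-h_0\|^2\to k+1$. The currents through weak edges tend to zero, so Kirchhoff's law gives $\Lambda_*\to k+1$. The ratio of the two rates tends to $2$. For large $G$, the stated bounds on $R_0$ and $\Lambda_*$ hold, and relative error $1/4$ distinguishes the two cases.

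For a fixed weight $w$, the laws of a sample in the two cases differ in total variation by at most

$$
\frac{w(e_*)}{\sum_{e\text{ incident to }b}w(e)},
$$

read as zero if the denominator vanishes. The mean of this ratio over the tree is at most $2^{-k}$. Distinguishing the cases with $n$ weights fixed in advance therefore requires $n2^{-k}\ge1/2$. Theorem 4 needs $O((R\Lambda)^2)=O(k^3)$ samples. ∎

## Appendix B. Related work

**Adaptive committor learning.** Rotskoff et al. (2022) use the current committor to define umbrella windows. Their analysis concerns asymptotic fluctuations near a nondegenerate local minimizer. Kang et al. (2024) sample with the weight $|\nabla h|^2+\varepsilon$, which is the closest precursor of our weight. Du et al. (2026) and He et al. (2026) learn from controlled trajectories. We take from Du et al. the question, the attention to the reactive current and the mollified committor. Petersen et al. (2026) compute rates from reweighted equilibrium samples and note that errors in the basins contaminate the Dirichlet energy. To our knowledge, none of these works gives a global finite-sample bound for the relative error of the rate. Weare and Dinner (2026) survey the area.

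**Sample complexity for rare events.** Cheng and Weare (2024) bound the relative asymptotic variance of temporal difference estimates on finite chains. Their bounds are polynomial in the number of states, under connectivity and coverage conditions. Theorem 4 replaces the number of states by the size of a model class, holds at finite sample size and needs no coverage. It uses a stronger sampler and targets the rate, whereas they estimate the value at every state. Our sampling model is a weighted form of conditional sampling in distribution testing (Chakraborty et al., 2016; Canonne et al., 2015).

**Ingredients of the proofs.** Constitutive laws with a threshold appear in congested transport (Brasco et al., 2010). Step 4 of the proof of Theorem 4 is a margin argument in the tradition of the perceptron (Novikoff, 1962). The pairing of forward and adjoint committors is standard in non-reversible potential theory (Landim et al., 2019). Soft capacities were studied by Bianchi and Gaudillière (2016). The bisection in the proof of Theorem 7 is in the style of Birman and Solomyak (1967).
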